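\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\pass}{pass}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The guaranteed power of answer-copying indices\\ on long exams is a staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romero, Riascos and Jara justify counting identical answers when each student's response probabilities are known. They then rank practical indices by pairing unrelated students and transferring $k$ randomly chosen answers, out of $N$, from one to the other. We determine how much power can be guaranteed in this experiment by any index, with no behavioral model, as $N\to\infty$. The index may know $k$ and the distribution of honest answer sheets. We assume only that two random sheets differ on a fixed positive fraction of the questions with probability tending to one. At a fixed level $\alpha$, if $k=N^{\kappa+o(1)}$ and $\frac{J}{2J-1}<\kappa<\frac{J-1}{2J-3}$ for an integer $J\ge2$, the limiting power of the best index in the worst population is exactly $\min\{1,\alpha+\frac{J+1}{2J}\}$. For $\alpha\le1/4$ the guarantee therefore climbs from $\alpha+1/2$ to $\alpha+3/4$ through infinitely many steps, and it equals one when $k$ is proportional to $N$. The worst case is attained by explicit latent-trait populations. In these, the count of identical answers would have power tending to one if individual response probabilities were known.

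\medskip
\noindent\textbf{Key Words:} Answer Copying, Lower Bounds, Phase Transitions, Neyman--Pearson Lemma.

\noindent\textbf{JEL Classification:} C12, C14, I20
\end{abstract}

\section{Introduction}

An answer-copying index compares the agreement between two students with the agreement expected from honest work. The standard indices obtain this expectation from a behavioral model fitted to each student (Frary, Tideman, \& Watts, 1977; Wollack, 1997; Wesolowsky, 2000; van der Linden \& Sotaridona, 2006). When an index misses a copier, it is natural to blame the model or its estimation, and to hope that a better index would succeed.

Romero, Riascos, and Jara (2014) study indices in two ways. Their theory takes each student's response probabilities as known and the questions as independent. It shows that, among tests based on the number of identical answers, rejecting for large values is uniformly most powerful. Their empirical comparison uses an experiment that needs neither assumption. They pair students from different rooms to measure the type-I error rate, and overwrite $k$ random answers of one student with those of the other to measure power.

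Later work improves on the indices they compare. Maeda and Zhang (2017) remove suspected copied responses by resampling, and Trout and Gorney (2025) take into account which questions match. Both report gains in simulations. For a specified population, the best test is a likelihood ratio with ability integrated out, as in the optimal appropriateness measurement of Levine and Drasgow (1988), but this does not say how powerful the best test is. Limits on detection are known for neighboring problems, such as machine-written essays (Garland, 2026) and benchmark contamination (Shihab, Akter, \& Sharma, 2026).

This leaves two questions, for which we know of no earlier answer. Is there a population in which every index misses many copiers, although known response probabilities would expose almost all of them? And is there any power that can be guaranteed without a behavioral model? We answer both, with matching bounds for long exams. The index may know $k$ and the population, but it sees only the two answer sheets. The population must be \emph{diverse}: two random students almost always disagree on a fixed positive fraction of the questions. Table \ref{tab} summarizes the result.

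\begin{table}[h]
\centering
\caption{Limiting power of the best level-$\alpha$ index in the worst diverse population, for $\alpha\le1/4$. Here $L=\log N$.}\label{tab}
\medskip
\begin{tabular}{|c|c|}
\hline
Number of copied answers & Guaranteed power\\
\hline
$k$ proportional to $N$ & $1$\\
$N^{2/3}L^{12}\le k=o(N)$ & $\alpha+3/4$\\
$N^{3/5}L^{12}\le k=o(N^{2/3})$ & $\alpha+2/3$\\
$N^{4/7}L^{12}\le k=o(N^{3/5})$ & $\alpha+5/8$\\
$\vdots$ & $\vdots$\\
$N^{1/2}L^{12}\le k=N^{1/2+o(1)}$ & $\alpha+1/2$\\
$k=o(N^{1/2})$ & $\alpha$\\
\hline
\end{tabular}
\end{table}

The steps have a simple cause. Copying can be invisible when the source is much more predictable than the copier, because it then resembles a small change in the copier's abilities. The required ratio of their rates of random slips is about $k^2/N$, and the copier's rate must exceed $k/N$. So only a limited number $J$ of such levels of predictability fit in one population. The copier is at a strictly higher level than the source in at most a fraction $(J-1)/(2J)$ of the pairs. Our first contribution is a population that attains this fraction. The second is an index showing that no diverse population hides more, however its answers depend on one another.

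Section 2 states the problem and the main theorem. Section 3 constructs the least favorable populations. Section 4 defines three indices, and Section 5 finds their combined type-I error rate and power. Section 6 treats very light and very heavy copying and completes the proof. Section 7 concludes.

\section{Applying Neyman--Pearson to a population}

An exam has $N$ questions, each with $n\ge2$ options. A \emph{sheet} is an element of $\{0,\dots,n-1\}^N$ and a \emph{population} is any distribution $\mu$ on sheets. Let $d(x,y)$ be the number of questions on which $x$ and $y$ differ.

Draw $X$ and $Y$ independently from $\mu$. They are the honest sheets of the suspected copier and of the source. If the copied questions form the set $A$, the copier hands in
\[
Z_i=\begin{cases}Y_i&\text{if }i\in A,\\ X_i&\text{if }i\notin A.\end{cases}
\]
We observe $(Z,Y)$ and test
\begin{align*}
H_0&: A=\emptyset,\\
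H_1&: A\text{ is a uniformly random set of $k$ questions, independent of }(X,Y).
\end{align*}
This is the experiment in Section 5.1 of Romero et al.\ (2014), with students from different rooms treated as independent draws. As there, both error rates are averages over pairs. Write $P_0$ and $P_1$ for probabilities under the two hypotheses.

An index is any randomized test based on $(Z,Y)$. It may depend on $\mu$ and $k$. Let $\beta_\alpha(\mu,k)$ be the largest power of an index with type-I error rate at most $\alpha$. By the Neyman--Pearson lemma, it is the power of the likelihood ratio test.

Some restriction on $\mu$ is needed, since copying changes nothing if everyone gives the same answers. A sequence of populations $(\mu_N)$ is \emph{diverse} if, for some fixed $\delta>0$,
\begin{equation}\label{div}
P\big(d(X,Y)<\delta N\big)\to0 .
\end{equation}
For a sequence $k=k_N$, the \emph{guaranteed power} is
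\[
\beta^*_\alpha(k)=\inf_{(\mu_N)\text{ diverse}}\ \liminf_{N\to\infty}\beta_\alpha(\mu_N,k_N).
\]
Throughout, logarithms are natural and
\[
L=\log N,\qquad \eps=k/N,\qquad \lambda=k^2/N,\qquad \xi_i=\1\{i\in A\}.
\]
Conditions on sequences need only hold for large $N$.

\begin{thm}\label{main}
Fix $\alpha\in(0,1)$ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $k=o(\sqrt N)$, then $\beta^*_\alpha(k)=\alpha$.
\item[(b)] If $\sqrt N L^{12}\le k=N^{1/2+o(1)}$, then $\beta^*_\alpha(k)=\min\{1,\alpha+\frac12\}$.
\item[(c)] If $N^{J/(2J-1)}L^{12}\le k=o\big(N^{(J-1)/(2J-3)}\big)$ for a fixed integer $J\ge2$, then
\[
\beta^*_\alpha(k)=\min\Big\{1,\ \alpha+\frac{J+1}{2J}\Big\}.
\]
\item[(d)] If $\liminf k/N>0$, then $\beta^*_\alpha(k)=1$.
\end{enumerate}
\end{thm}

The proofs use two simplifications. First, let $Q_q$ denote probabilities when each question enters $A$ independently with probability $q$. Then $Q_0=P_0$, and $P_1$ is $Q_\eps$ conditioned on $|A|=k$. Since $k$ is a mode of $\Bin(N,\eps)$, every event $\mathcal E$ satisfies
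\begin{equation}\label{transfer}
P_1(\mathcal E)\le (N+1)\,Q_\eps\big(\mathcal E\cap\{|A|=k\}\big).
\end{equation}

Second, when constructing indices we may assume $n=2$. To see this, label every option of every question with an independent fair bit. Given $X$ and $Y$, the distance between the relabeled sheets is $\Bin(d(X,Y),1/2)$. Averaging over labelings shows that, for some fixed labeling, \eqref{div} holds with $\delta/4$ in place of $\delta$. Relabeling commutes with copying, so an index for the relabeled sheets is an index for the original ones with the same error rates. Our examples use only two options. From now on, sheets are binary.

\section{A population that hides copying}

Take integers $J,T\ge2$ and suppose that
\begin{equation}\label{room}
k\ge\sqrt N,\qquad 4\,T^Jk^{2J-3}\le N^{J-1}.
\end{equation}
Define
\[
v_0=0,\qquad v_j=\eps T^2(T\lambda)^{j-1}\quad(1\le j\le J-1).
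\]
By \eqref{room} these numbers increase and $v_{J-1}\le1/4$. In particular $\eps\le1/16$ and $T\le N$. Divide the questions into $T$ topics of at most $2N/T$ questions each. A student is generated as follows.
\begin{enumerate}
\item Choose a class $j$ uniformly from $\{0,\dots,J-1\}$.
\item For each topic $b$, independently choose a fair bit $\sigma_b$, the habitual answer, and a slip rate $u_b$ uniform on $[v_j,2v_j]$.
\item On each question of topic $b$, independently answer $1-\sigma_b$ (a slip) with probability $u_b$, and $\sigma_b$ otherwise.
\end{enumerate}
This is a latent-trait model with local independence. If option 1 is correct, the student's ability in topic $b$ is the probability $\theta_b\in\{u_b,1-u_b\}$ of choosing it. In this section $K$ denotes an absolute constant that may change between occurrences.

\begin{thm}\label{lower}
Under \eqref{room}, this population satisfies $P(d(X,Y)<N/4)\le8/T$ and
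\[
\beta_\alpha(\mu,k)\le\alpha+\frac{J+1}{2J}+\frac K{\sqrt T}\qquad\text{for every }\alpha .
\]
\end{thm}

We first need to know that a noisy copier masks the difference between $P_1$ and $Q_\eps$. Han and Niles-Weed (2024) prove comparisons of this kind for exchangeable observations, also by orthogonal expansions. Our questions are not exchangeable, so we give a direct proof.

\begin{lemma}\label{fixed}
Let $1\le k\le N/2$ and $v\ge2\eps$. Fix the source's sheet $y$, and let the $X_i$ be independent with $P(X_i=1)\in[v,1-v]$. The laws of $Z$ under $P_1$ and $Q_\eps$ are within $K\sqrt{\eps/v}$ in total variation.
\end{lemma}

\begin{proof}
Work under $Q_\eps$. Let $p_i=P(X_i=y_i)$ and $I_i=\1\{Z_i=y_i\}$. The pairs $(\xi_i,I_i)$ are independent, and the squared correlation of $\xi_i$ and $I_i$ is
\[
\rho_i=\frac{\eps(1-p_i)}{\eps+(1-\eps)p_i}\le\frac\eps v\le\frac12 .
\]
If bars denote standardized variables, then $\E[\bar\xi_i\mid I_i]=\sqrt{\rho_i}\,\bar I_i$. Expand
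\[
F(\xi):=\frac{\1\{|A|=k\}}{Q_\eps(|A|=k)}=\sum_{S\subseteq\{1,\dots,N\}}\hat F(S)\prod_{i\in S}\bar\xi_i .
\]
The likelihood ratio of the two laws of $Z$ is $\E[F\mid Z]$. Their $\chi^2$ divergence is therefore
\[
\sum_{S\ne\emptyset}\hat F(S)^2\prod_{i\in S}\rho_i\le\frac{2\eps}{v}\sum_S2^{-|S|}\hat F(S)^2=\frac{2\eps}v\,\E[F(\xi)F(\xi')],
\]
where $\xi'$ is obtained by resampling each coordinate of $\xi$ independently with probability $1/2$. The last expectation equals
\[
\frac{P(\sum_i\xi_i'=k\mid\sum_i\xi_i=k)}{P(\sum_i\xi_i=k)}.
\]
Given any $\xi$ with sum $k$, the sum of the $\xi'_i$ has an independent $\Bin(N-k,\eps/2)$ summand. By Stirling's formula the numerator is at most $K/\sqrt k$ and the denominator is at least $1/(K\sqrt k)$. Finally, total variation is at most the square root of the $\chi^2$ divergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Condition on $Y$ and on the positions of the slips of $X$. Changing one habitual answer of $X$ exchanges agreements and disagreements throughout that topic. So $d(X,Y)$ has conditional mean $N/2$ and variance at most $\frac14\cdot N\cdot\frac{2N}T$. Chebyshev's inequality gives the first claim.

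Now condition on the copier's class $j$ and the source's class $j'$, and suppose $j'<j$. Put $v=v_j\ge\eps T^2$. Let $\theta_b$ denote the copier's abilities and $\sigma_b$ the source's habitual answers. We turn the law of $(Z,Y)$ under $H_1$ into its law under $H_0$ in three steps, and bound the cost of each in total variation.

First, replace $P_1$ by $Q_\eps$. By Lemma \ref{fixed}, applied given $Y$ and the abilities, this costs at most $K/T$. Given $Y$ and both students' parameters, the $Z_i$ are now independent, with means $(1-\eps)\theta_b+\eps Y_i$ in topic $b$.

Second, replace these means by
\[
\theta'_b=(1-\eps)\theta_b+\eps\sigma_b .
\]
This affects only the questions on which the source slipped. Since $\theta'_b(1-\theta'_b)\ge v/4$, each such question contributes at most $4\eps^2/v$ to the Kullback--Leibler divergence. The expected number of them is at most $2v_{j'}N\le2vN/(T\lambda)$. The expected divergence is thus at most $8/T$, and by Pinsker's inequality the step costs at most $2/\sqrt T$.

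Third, replace $\theta'_b$ by $\theta_b$. Condition on everything about the source and on the copier's habitual answers. Then $\theta_b$ is uniform on an interval of length $v$, and $\theta'_b$ is uniform on a shorter interval whose endpoints have moved by at most $\eps$. These laws are within $2\eps/v\le2/T^2$ of each other. The $T$ topics are independent, so the step costs at most $2/T$.

The sheet $Z$ is now an honest sheet of class $j$, independent of $Y$. Since $P(j'\ge j)=(J+1)/(2J)$, the two unconditional laws of $(Z,Y)$ are within $(J+1)/(2J)+K/\sqrt T$ in total variation. Power cannot exceed the type-I error rate by more than this distance.
\end{proof}

Suppose $T\to\infty$ and $k/\sqrt N\to\infty$. If the copier's abilities were revealed, the null distribution of the number of identical answers given $Y$ would be known, with standard deviation at most $\sqrt N/2$. Copying adds at least $k/5$ identical answers with probability tending to one. The test of Romero et al.\ (2014) would then have power tending to one. Theorem \ref{lower} shows that, for $\alpha<(J-1)/(2J)$, no method of estimating abilities or of weighting matches can recover that power.

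\section{Copy indices for an arbitrary population}

This section and the next prove the matching guarantee.

\begin{thm}\label{upper}
Fix $\alpha\in(0,1)$. Let $(\mu_N)$ be diverse and $\sqrt NL^{12}\le k=o(N)$. Let $J=J_N\ge2$ be the least integer with $k^{2J-1}\ge N^JL^{20J-18}$. Then
\[
\beta_\alpha(\mu_N,k)\ge\min\Big\{1,\alpha+\frac{J+1}{2J}\Big\}-o(1).
\]
\end{thm}

An arbitrary population has no classes or slip rates. In their place we measure how well a sheet can be predicted, one question at a time.

\subsection{Forecasters}

A \emph{forecaster} $f$ is a deterministic rule that reads $x_{<i}=(x_1,\dots,x_{i-1})$ and either guesses $x_i$ or passes. Let $\pass(f,x)$ and $\err(f,x)$ be its numbers of passes and wrong guesses on $x$. A few changed answers can derail a forecaster. The next lemma repairs this with the weighted majority method of Littlestone and Warmuth (1994); see Sayedi, Zadimoghaddam, and Blum (2010) for prediction with passes.

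\begin{lemma}\label{robust}
Let $f$ be a forecaster, $m\ge1$ and $0<\gamma\le1/2$. There is a forecaster $g$ such that, whenever $\err(f,x)\le m$ and $d(x,z)\le m$,
\[
\pass(g,z)\le\pass(f,x)+3\gamma N,\qquad \err(g,z)\le8m\gamma^{-2}\log(N+1).
\]
\end{lemma}

\begin{proof}
Let $h=2m\log(N+1)$. If $h>\gamma^2N$, any forecaster that never passes will do. Otherwise put $c=h/(\gamma N)\le\gamma$.

Create one expert for each pair $(D,E)$ of sets of at most $m$ questions. There are at most $e^h$ experts. At question $i$, the expert flips the entries of $z_{<i}$ that lie in $D$ and consults $f$. It passes if $f$ passes. Otherwise it reports the guess of $f$, flipped once if $i\in E$ and once more if $i\in D$. If $D$ is the set where $x$ and $z$ differ and $E$ is the set of errors of $f$ on $x$, this expert never errs on $z$ and passes $p=\pass(f,x)$ times.

Every expert starts with weight one. A pass multiplies its weight by $1-c$, and an error sets it to zero. The forecaster $g$ passes if the passing experts hold at least a share $1-\gamma$ of the weight. Otherwise it follows the weighted majority of those that guess.

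A pass of $g$ multiplies the total weight by at most $1-c(1-\gamma)$. An error of $g$ multiplies it by at most $1-\gamma/2$. The final weight is at least $(1-c)^p\ge e^{-c(1+\gamma)p}$. Hence
\[
c(1-\gamma)\pass(g,z)+\tfrac\gamma2\err(g,z)\le h+c(1+\gamma)p .
\]
Since $h/c=\gamma N$ and both $p$ and $\pass(g,z)$ are at most $N$, we obtain $\pass(g,z)\le p+3\gamma N$ and $\err(g,z)\le2h(1+2\gamma)/\gamma^2\le4h/\gamma^2$.
\end{proof}

\subsection{Levels}

Assume the hypotheses of Theorem \ref{upper} and take $N$ large. For $0\le j\le J-1$ set
\begin{gather*}
\Lambda=\lambda L^{-20}\ge L^4,\qquad \gamma=L^{-4},\\
m_j=kL^{-2}\Lambda^j,\qquad t_j=\frac{m_j}{2N},\qquad a_j=4(J-1-j)\gamma N .
\end{gather*}
The definition of $J$ says that $m_{J-2}<N\le m_{J-1}$. It follows that $J\le L$ and $a_0\le4N/L^3$. Also $m_j\ge kL^2$ for $j\ge1$.

Let $\pi_i(w\mid x_{<i})$ be the probability under $\mu$ of answer $w$ to question $i$ given the earlier answers. Set it to $1/2$ if those answers have probability zero. The forecaster $f_j$ passes when both conditional probabilities exceed $t_j$. Otherwise it guesses the more likely answer, choosing 0 in a tie. Define
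\[
B_j=\{x:\ \pass(f_j,x)\le a_j,\ \err(f_j,x)\le m_j\}.
\]
Every sheet belongs to $B_{J-1}$, because $t_{J-1}\ge1/2$ and $m_{J-1}\ge N$.

For $j\ge1$, the shells $\{z:rk<d(z,B_j)\le(r+1)k\}$, $r=0,\dots,\lfloor L^2\rfloor$, are disjoint. (The distance to an empty set is infinite.) Choose $r_j$ so that its shell $U_j$ has $\mu(U_j)\le L^{-2}$. Put
\[
C_0=B_0,\qquad C_j=\{z:d(z,B_j)\le r_jk\}\quad(j\ge1).
\]
The \emph{level} of a sheet is
\[
\ell(z)=\min\{j:z\in C_j\}\in\{0,\dots,J-1\}.
\]
For $j\ge1$ we have $r_jk\le m_j$. So Lemma \ref{robust} gives a forecaster $g_j$ with
\begin{equation}\label{g}
\pass(g_j,z)\le a_j+3\gamma N,\qquad\err(g_j,z)\le m_jL^{10}\qquad\text{for all }z\in C_j .
\end{equation}

\subsection{Person-fit index}

The first index looks only at the suspected copier. Its rejection region is
\[
R_1=\{(z,y):z\in U_1\cup\dots\cup U_{J-1}\}.
\]

\subsection{Restricted count index}

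The second index counts identical answers, but compares the source only with other plausible sources. Call $y$ a \emph{candidate} for $z$ if there is a sheet $x\in B_0$, called a witness, such that
\begin{enumerate}
\item[(i)] $z_i\in\{x_i,y_i\}$ for every $i$;
\item[(ii)] $d(x,z)\le k$;
\item[(iii)] $x$ and $z$ differ on at most $m_0$ of the questions where $f_0$ passes on $x$.
\end{enumerate}
Let $\tilde d(z,y)=d(z,y)$ if $y$ is a candidate for $z$, and $\tilde d(z,y)=\infty$ otherwise. With $\delta$ as in \eqref{div}, define
\[
p(z,y)=\mu\{y':\tilde d(z,y')\le\tilde d(z,y)\},\qquad \eta=P(d(X,Y)<\delta N)+1/N .
\]
Then $\eta\to0$. The rejection region is $R_2=\{(z,y):p(z,y)\le\sqrt\eta\}$.

\subsection{Weighted count index}

The third index uses the questions where the copier's answer is a surprise and the source's answer was uncertain. Fix $1\le j\le J-1$. Call question $i$ \emph{active} if $g_j$ makes a guess $b_i$ after reading $z_{<i}$ and $f_{j-1}$ passes after reading $y_{<i}$. Let $N_j$ be the number of active questions and put
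\[
S_j=\sum_{i\text{ active}}W_i,\qquad W_i=\1\{z_i\ne b_i\}\,\frac{\1\{z_i=y_i\}-\1\{z_i\ne y_i\}}{\pi_i(y_i\mid y_{<i})}.
\]
Giving more weight to improbable matches is familiar from fingerprinting codes (Tardos, 2008). The rejection region is
\[
R_3=\bigcup_{j=1}^{J-1}\big\{(z,y):\ \err(g_j,z)\le m_jL^{10}\text{ and }S_j\ge\gamma k/2\big\}.
\]

\section{Index performance}

\subsection{Methodology}

We recall one published inequality.

\begin{thm}[Freedman, 1975]\label{freedman}
Let $D_1,\dots,D_N$ be martingale differences for a filtration $(\mathcal F_i)$, with $|D_i|\le u$, and let $V=\sum_i\E[D_i^2\mid\mathcal F_{i-1}]$. For $s,w>0$,
\[
P\Big(\Big|\sum_iD_i\Big|\ge s,\ V\le w\Big)\le2\exp\Big(-\frac{s^2}{2(w+us)}\Big).
\]
\end{thm}

We also use an elementary bound. Let $G_i,H_i\in\{0,1\}$, with $G_i$ measurable for $\mathcal F_{i-1}$ and $H_i$ for $\mathcal F_i$. Suppose $\E[H_i\mid\mathcal F_{i-1}]\ge\eps$ whenever $G_i=1$. The partial products of $(2^{-H_i}e^{\eps/2})^{G_i}$ form a supermartingale, so Markov's inequality gives
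\begin{equation}\label{count}
P\Big(\sum_iG_i\ge s,\ \sum_iG_iH_i\le m\Big)\le2^me^{-\eps s/2}.
\end{equation}

\begin{lemma}\label{conc}
For $q\in\{0,\eps\}$ and $1\le j\le J-1$,
\[
Q_q\big(|S_j-qN_j|\ge\gamma k/2,\ \ \err(g_j,Z)\le m_jL^{10},\ \ |A|\le k\big)\le2e^{-L^2/96}.
\]
\end{lemma}

\begin{proof}
Write $t=t_{j-1}$ and $M=m_jL^{10}\ge k$. Let $\mathcal F_i$ be generated by all of $X$ and the first $i$ entries of $Y$ and $\xi$. Whether $i$ is active, and the guess $b_i$, are determined by $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$, the answer $Y_i$ has law $\pi_i(\cdot\mid Y_{<i})$ and is independent of $\xi_i$. On an active question both of its probabilities exceed $t$. Therefore $|W_i|\le1/t$ and
\begin{align*}
\E[W_i\mid\mathcal F_{i-1}]&=Q_q(Z_i\ne b_i\mid\mathcal F_{i-1},Y_i\ne b_i)-Q_q(Z_i\ne b_i\mid\mathcal F_{i-1},Y_i=b_i)=q,\\
\E[W_i^2\mid\mathcal F_{i-1}]&\le\big(2\cdot\1\{X_i\ne b_i\}+q\big)/t .
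\end{align*}
Indeed, the two probabilities in the first line are $q$ and $0$ if $X_i=b_i$, and they are $1$ and $1-q$ otherwise.

On the event in the lemma, at most $M+k$ active questions have $X_i\ne b_i$. The differences $D_i=(W_i-q)\1\{i\text{ active}\}$ then have $V\le(2M+3k)/t\le5M/t$. Apply Theorem \ref{freedman} with $u=2/t$, $w=5M/t$ and $s=\gamma k/2$. We have
\[
\frac{s^2}{2(w+us)}\ge\frac{\gamma^2k^2t}{48M}=\frac{\lambda}{96\Lambda L^{18}}=\frac{L^2}{96}.\qedhere
\]
\end{proof}

\subsection{Type-I error rate}

Let $R=R_1\cup R_2\cup R_3$. The choice of the shells gives $P_0(R_1)\le J/L^2$. Under $H_0$ and given $Z$, the quantity $p(Z,Y)$ is the distribution function of $\tilde d(Z,Y)$ evaluated at its own value. It is thus a valid $p$-value, and $P_0(R_2)\le\sqrt\eta$. Lemma \ref{conc} with $q=0$ bounds $P_0(R_3)$. Altogether,
\begin{equation}\label{size}
\alpha_N:=P_0(R)\le1/L+\sqrt\eta+2Le^{-L^2/96}\to0 .
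\end{equation}

\subsection{Power}

The next three lemmas describe the pairs that can escape $R$.

\begin{lemma}\label{fit}
We have $P_1(\ell(Z)=0)\to0$. Moreover, under $H_1$, if $\ell(X)\ge1$ and $(Z,Y)\notin R_1$, then $\ell(Z)\le\ell(X)$.
\end{lemma}

\begin{proof}
Work under $Q_\eps$, and fix $X$ and $Y$ with $d(X,Y)\ge\delta N$. Let $G_i=1$ if $X_i\ne Y_i$ and $f_0$ guesses after reading $Z_{<i}$. Let $H_i=1$ if it guesses wrongly. When $G_i=1$, each value of $Z_i$ has probability at least $\eps$ given $\xi_{<i}$. If $Z\in B_0$, then $\sum G_i\ge\delta N-a_0\ge\delta N/2$ and $\sum G_iH_i\le m_0$. By \eqref{count} this has probability at most $2^{m_0}e^{-\delta k/4}=o(1/N)$. The first claim follows from \eqref{transfer} and \eqref{div}.

If $\ell(X)=j\ge1$, then $d(Z,B_j)\le(r_j+1)k$. So $Z\in C_j\cup U_j$, which gives the second claim.
\end{proof}

\begin{lemma}\label{clean}
$P_1\big(\ell(X)=0,\ (Z,Y)\notin R_2\big)\to0$.
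\end{lemma}

\begin{proof}
Suppose $X\in B_0$. Then $X$ is a witness that $Y$ is a candidate for $Z$, unless $A$ contains more than $m_0$ of the questions where $f_0$ passes on $X$. By Markov's inequality this exception has probability at most $\eps a_0/m_0\le4/L$.

Let $Y'$ be a further independent draw from $\mu$, and consider the event
\[
\mathcal E=\{d(Y,Y')\ge\delta N,\ \ Y'\text{ is a candidate for }Z,\ \ d(Z,Y')\le d(Z,Y)\}.
\]
We will show that $P_1(\mathcal E)\le1/N$. Granting this, under $H_1$ we have
\[
\E\big[p(Z,Y)\1\{\tilde d(Z,Y)<\infty\}\big]=P_1\big(\tilde d(Z,Y')\le\tilde d(Z,Y)<\infty\big)\le\eta .
\]
By Markov's inequality, the probability in the lemma is then at most $4/L+\sqrt\eta$.

A witness for $Y'$ may depend on all of $Z$, so we first describe witnesses sequentially. For a set $E$ of questions, build a sheet $x^E$ from left to right. At question $i$, take the guess of $f_0$ after reading $x^E_{<i}$, or take $Z_i$ if $f_0$ passes. Flip this value if $i\in E$, and call the result $x_i^E$. For fixed $E$, the prefix $x^E_{<i}$ depends only on $Z_{<i}$. Every witness $x$ equals $x^E$ for some $E$ with $|E|\le2m_0$: take the errors of $f_0$ on $x$ together with the differences counted in (iii).

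Let $G_i^E=1$ if $Y_i\ne Y'_i$ and $f_0$ guesses $Y'_i$ after reading $x^E_{<i}$. Suppose $\mathcal E$ occurs, with witness $x^E$. Since $Z$ is at least as close to $Y'$ as to $Y$, it agrees with $Y'$ on at least $\delta N/2$ of the questions where $Y$ and $Y'$ differ. The witness differs from $Z$ in at most $k$ places, and $f_0$ correctly guesses all but at most $a_0+m_0$ of its answers. Hence
\[
\sum_iG_i^E\ge\delta N/2-k-a_0-m_0\ge\delta N/4 .
\]
If $G_i^E=\xi_i=1$, then $Z_i=Y_i\ne Y'_i$. Condition (i) forces $x^E_i=Z_i$, so the guess $Y'_i$ is an error of $f_0$ on $x^E$. Thus $\sum_iG_i^E\xi_i\le m_0$.

Now fix $X,Y,Y'$ and work under $Q_\eps$. Apply \eqref{count} with $H_i=\xi_i$ to each of the at most $(N+1)^{2m_0}$ sets $E$. With \eqref{transfer} this gives
\[
P_1(\mathcal E)\le(N+1)^{2m_0+1}\,2^{m_0}e^{-\delta k/8}\le1/N
\]
for large $N$, because $m_0=k/L^2$.
\end{proof}

\begin{lemma}\label{weighted}
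$P_1\big(1\le\ell(Z)\le\ell(Y),\ (Z,Y)\notin R_3\big)\to0$.
\end{lemma}

\begin{proof}
For $j\le J-2$, the forecaster $f_j$ errs on $Y_i$ with conditional probability at most $t_j$. Its number of errors on $Y$ is stochastically dominated by $\Bin(N,t_j)$, whose mean is $m_j/2$. By Chernoff's bound we may assume $\err(f_j,Y)\le m_j$ for all these $j$, at a cost of at most $Le^{-m_0/6}$ in probability.

Suppose $1\le j=\ell(Z)\le\ell(Y)$. Then $Y\notin B_{j-1}$, so
\[
\pass(f_{j-1},Y)>a_{j-1}=a_j+4\gamma N.
\]
Since $Z\in C_j$, \eqref{g} gives $\err(g_j,Z)\le m_jL^{10}$ and $N_j\ge\gamma N$. In particular $\eps N_j\ge\gamma k$. If $(Z,Y)\notin R_3$, then $S_j-\eps N_j<-\gamma k/2$. By Lemma \ref{conc} and \eqref{transfer}, the probability that this occurs for some $j$ is at most $2L(N+1)e^{-L^2/96}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemmas \ref{fit}--\ref{weighted}, outside an event of $P_1$-probability $o(1)$,
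\begin{equation}\label{escape}
(Z,Y)\notin R\quad\Longrightarrow\quad\ell(Y)<\ell(Z)\le\ell(X).
\end{equation}
The levels $\ell(X)$ and $\ell(Y)$ are independent, identically distributed, and take at most $J$ values. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pairs}
P(\ell(Y)<\ell(X))=\frac12\Big(1-\sum_jP(\ell(X)=j)^2\Big)\le\frac{J-1}{2J}=:u .
\end{equation}
Consider the following index. It rejects on $R$. Outside $R$ it rejects with probability $\min\{1,(\alpha-\alpha_N)/u\}$ if $\ell(Y)<\ell(Z)$, and accepts otherwise. By \eqref{size} it is well defined for large $N$. Under $H_0$ we have $Z=X$, so by \eqref{pairs} its type-I error rate is at most $\alpha$. By \eqref{escape} and \eqref{pairs} its type-II error rate is at most
\[
u\Big(1-\min\Big\{1,\frac{\alpha-\alpha_N}u\Big\}\Big)+o(1)=\max\{0,u-\alpha\}+o(1).\qedhere
\]
\end{proof}

\section{Light and heavy copying}

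It remains to treat the two ends of Table \ref{tab}.

\begin{lemma}\label{light}
If $\mu_N$ is uniform on $\{0,1\}^N$ and $k=o(\sqrt N)$, then $\beta_\alpha(\mu_N,k)\to\alpha$.
\end{lemma}

\begin{proof}
By symmetry the number of identical answers is sufficient. Its law is $\Bin(N,1/2)$ under $H_0$ and $k+\Bin(N-k,1/2)$ under $H_1$. Each is obtained by adding an independent integer in $[0,k]$ to a $\Bin(N-k,1/2)$ variable. A unit shift of this unimodal law changes it in total variation by its largest point mass, which is $O(N^{-1/2})$. The two laws are therefore within $O(k/\sqrt N)$ of each other.
\end{proof}

\begin{lemma}\label{heavy}
If $(\mu_N)$ is diverse and $\eps\ge\eps_0>0$, then $\beta_\alpha(\mu_N,k)\to1$.
\end{lemma}

\begin{proof}
Code the answers as $\pm N^{-1/2}$. Sheets are then unit vectors, and $\|x-y\|^2=4d(x,y)/N$. Fix $\tau>0$. The matrix $\E[YY^\top]$ has trace one. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue at most $\tau$. The kernel of $\Pi$ has dimension at most $1/\tau$, and $\E\langle X,\Pi Y\rangle^2\le\tau$.

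Cover the unit ball of this kernel by sets of diameter less than $\sqrt\delta$, using a number of sets that depends only on $\tau$ and $\delta$. Group the sheets with $\|\Pi y\|\le\sqrt\delta/2$ according to the set containing $y-\Pi y$. Two sheets in one group satisfy $\|y-y'\|<2\sqrt\delta$, that is, $d(y,y')<\delta N$. So each group has mass at most $P(d(X,Y)<\delta N)^{1/2}$. It follows that $P(\|\Pi Y\|^2\le\delta/4)\to0$.

Reject when $\langle Z,\Pi Y\rangle\ge\eps_0\delta/8$. The type-I error rate is at most $64\tau/(\eps_0\delta)^2$. Under $H_1$,
\[
\langle Z,\Pi Y\rangle=(1-\eps)\langle X,\Pi Y\rangle+\eps\|\Pi Y\|^2+\sum_i(\xi_i-\eps)c_i,
\]
where $c_i=(Y_i-X_i)(\Pi Y)_i$. Given $X$ and $Y$, the last sum has mean zero and variance at most $\eps(1-\eps)\frac N{N-1}\sum_ic_i^2\le4/N$. The type-II error rate is thus at most $256\tau/(\eps_0\delta)^2+o(1)$. Since $\tau$ can be taken arbitrarily small, the lemma follows.
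\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Lemma \ref{light}, because the uniform populations are diverse and power $\alpha$ is always attainable. Part (d) is Lemma \ref{heavy}.

In part (c), we have $\sqrt NL^{12}\le k=o(N)$ and $k^{2J-1}\ge N^JL^{24J-12}$. The integer in Theorem \ref{upper} is therefore at most $J$. Since $(J+1)/(2J)$ decreases in $J$, the guaranteed power is at least the stated value. Conversely, $k^{2J-3}=o(N^{J-1})$, so \eqref{room} holds with $T\to\infty$ slowly enough. The populations of Theorem \ref{lower} are then diverse and give the reverse inequality.

In part (b), Theorem \ref{upper} gives at least $\min\{1,\alpha+1/2\}$. For every fixed $J$ we have $k^{2J-3}/N^{J-1}=N^{-1/2+o(1)}$. So \eqref{room} holds with $J=T\to\infty$ slowly enough, and Theorem \ref{lower} gives the reverse inequality.
\end{proof}

\section{Conclusions}

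We have determined how far an index can be improved, in the worst diverse population, on the experiment of Romero et al.\ (2014). Once slightly more than $\sqrt N$ answers are copied, about half of the copiers can always be detected, with no assumption on how honest answers depend on one another. Yet as long as $k=o(N)$ there are populations in which every index at a small level misses about a quarter of the copiers or more. Between these figures the guarantee moves in steps, at the exponents $2/3,3/5,4/7,\dots$.

The results have limits. They are asymptotic, and we make no numerical claim for exams of about fifty questions. We have not determined the guaranteed power inside the polylogarithmic windows at the steps. The index of Theorem \ref{upper} uses the true population, and we do not know how to compute it efficiently. The bound of Theorem \ref{lower} applies all the more to indices that must estimate the population from other students.

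The least favorable populations contain students whose answers are almost determined by their abilities, and the copiers who escape are those who copy from someone much more predictable than themselves. This suggests reporting power separately by the predictability of the source when indices are compared. How much of the guarantee survives when the population is known only through a sample remains open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Frary, R. B., Tideman, T. N., \& Watts, T. M. (1977). Indices of cheating on multiple-choice tests. \emph{Journal of Educational Statistics, 2}, 235--256.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability, 3}, 100--118.
\item Garland, N. (2026). \emph{AI detectors fail diverse student populations: A mathematical framing of structural detection limits}. arXiv:2603.20254.
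\item Han, Y., \& Niles-Weed, J. (2024). \emph{Approximate independence of permutation mixtures}. arXiv:2408.09341.
\item Levine, M. V., \& Drasgow, F. (1988). Optimal appropriateness measurement. \emph{Psychometrika, 53}, 161--176.
\item Littlestone, N., \& Warmuth, M. K. (1994). The weighted majority algorithm. \emph{Information and Computation, 108}, 212--261.
\item Maeda, H., \& Zhang, B. (2017). An algorithm to improve test answer copying detection using the omega statistic. \emph{International Journal of Testing, 17}, 55--73.
\item Romero, M., Riascos, \'A., \& Jara, D. (2014). \emph{A derivation of the optimal answer-copying index and some applications}. arXiv:1409.7675.
\item Sayedi, A., Zadimoghaddam, M., \& Blum, A. (2010). Trading off mistakes and don't-know predictions. \emph{Advances in Neural Information Processing Systems, 23}.
\item Shihab, I. F., Akter, S., \& Sharma, A. (2026). \emph{When is benchmark contamination detectable? Information limits and power-calibrated audits}. arXiv:2608.07914.
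\item Tardos, G. (2008). Optimal probabilistic fingerprint codes. \emph{Journal of the ACM, 55}(2), Article 10.
\item Trout, N., \& Gorney, K. (2025). Weighted answer similarity analysis. \emph{Applied Psychological Measurement}. doi:10.1177/01466216251322353.
\item van der Linden, W. J., \& Sotaridona, L. (2006). Detecting answer copying when the regular response process follows a known response model. \emph{Journal of Educational and Behavioral Statistics, 31}, 283--304.
\item Wesolowsky, G. O. (2000). Detecting excessive similarity in answers on multiple choice exams. \emph{Journal of Applied Statistics, 27}, 909--921.
\item Wollack, J. A. (1997). A nominal response model approach for detecting answer copying. \emph{Applied Psychological Measurement, 21}, 307--320.
\end{list}

\end{document}
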